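# An elementary proof of the optimality theorem for nonsmooth quasiconcave programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tanaka [13] characterizes the solutions of a locally Lipschitz quasiconcave program under an abstract constraint qualification. The characterization consists of the generalized Kuhn-Tucker conditions and one of two conditions on the objective: zero is not a Clarke subgradient, or the objective is pseudoconcave. We give a short proof of both directions from difference quotients and separation of convex sets, quoting no multiplier rule and no theorem of quasiconvex analysis. Pseudoconcavity is imposed only at the candidate point. This strengthens the sufficiency part and corrects the necessity part, which is false if it is read as asserting pseudoconcavity on the whole feasible set. Under the same constraint qualification, neither condition on the objective is needed when a multiplier is nonzero.

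**Keywords:** quasiconcave programming, Arrow-Enthoven theorem, Clarke subdifferential, Kuhn-Tucker conditions

**Mathematics Subject Classifications 2020:** 90C46; 90C26

## 1 Introduction

Arrow and Enthoven [1] showed that the Kuhn-Tucker conditions guarantee a global maximum in differentiable quasiconcave programming, provided that certain degeneracies are excluded. Their motivation came from economics, where convex preferences lead to quasiconcave utility functions.

Nonsmooth quasiconvex and pseudoconvex functions have since been characterized through subdifferentials (Aussel [2], Daniilidis and Hadjisavvas [6]), and their subgradients have been related to the normals of their level sets (Hassouni and Jaddar [7], Cabot and Thibault [4]). Kuhn-Tucker theorems are also available for subdifferentials designed for quasiconvex analysis (see, e.g., Suzuki [12], Lara and Ramos [8]). For general Lipschitz programs, the basic necessary condition is the multiplier rule of Clarke [5]. Penalty proofs of multiplier rules appear in McShane [9], Mordukhovich [10], and Bertsekas and Ozdaglar [3].

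Theorem 1 of Tanaka [13] extends the Arrow-Enthoven theorem to locally Lipschitz data. Its proof uses two theorems of Aussel, Hiriart-Urruty's results on tangent and normal cones, the subdifferential sum rule, and Clarke's multiplier rule, whose proof in [5] rests on Ekeland's principle.

In this paper we prove the theorem without appealing to these results. Sufficiency comes from the fact that a quasiconcave function does not fall below its initial value on the way to a better point. Necessity comes from minimizing a continuous coercive function. The individual devices are known and are credited below. Our contribution is to reduce the whole theorem to them. One clause of the printed statement needs a correction, which is explained after Theorem 1.

We use the following notation. The functions in [13] are defined on $\mathbb{R}^n$ in the problem and on $\mathbb{R}^n_+$ in the theorem, so we let $D$ be either set. Fix $\bar x\in\mathbb{R}^n_+$. For a locally Lipschitz $h:D\to\mathbb{R}$ and $d\in\mathbb{R}^n$, put

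$$h_\circ(d)=\liminf_{z\to\bar x,\ t\downarrow0}\frac{h(z+td)-h(z)}{t}\qquad(z,\ z+td\in D). \tag{1}$$

In Clarke's notation this is $-(-h)^\circ(\bar x;d)$. It is finite, positively homogeneous and superadditive in $d$, and the Clarke subdifferential $\partial h(\bar x)$ is the nonempty compact convex set determined by

$$h_\circ(d)=\min\{\langle\xi,d\rangle\mid\xi\in\partial h(\bar x)\}. \tag{2}$$

(For $D=\mathbb{R}^n$ this is the usual definition. Superadditivity persists for $D=\mathbb{R}^n_+$: by continuity it suffices to consider interior points $z$ and $z+t(d+v)$, and for large $k$ these are joined within $D$ by alternate steps $td/k$ and $tv/k$.) Thus $h_\circ$ is concave and continuous. Directly from (1),

$$\Big(\sum_i\lambda_ih_i\Big)_\circ\ \ge\ \sum_i\lambda_i(h_i)_\circ\qquad\text{for }\lambda_i\ge0. \tag{3}$$

The tangent and normal cones of $\mathbb{R}^n_+$ at $\bar x$ are the mutually polar cones

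$$T=\{d\mid d_j\ge0\text{ whenever }\bar x_j=0\},\qquad N=\Big\{-\sum_{\bar x_j=0}\mu_je_j\ \Big|\ \mu_j\ge0\Big\}.$$

The elements of $T$ are the positive multiples of the vectors $x-\bar x$ with $x\ge0$. If $d\in T$, then $z+td\ge0$ for all $z\ge0$ near $\bar x$ and all small $t>0$.

We call $h$ *stationary* if $\partial h(\bar x)$ meets $N$. A compact convex set can be strictly separated from a closed convex cone that it does not meet, so

$$h\text{ is stationary}\iff h_\circ(d)\le0\ \text{ for all }d\in T. \tag{4}$$

## 2 Optimality conditions for quasiconcave programs

Let $f,g_1,\dots,g_m:D\to\mathbb{R}$ be locally Lipschitz, and consider

$$\text{(P)}\qquad\text{maximize } f(x)\quad\text{subject to}\quad g_i(x)\ge0\ \ (i=1,\dots,m),\quad x\ge0.$$

Let $X$ be the feasible set. From now on $\bar x\in X$, and $I(\bar x)=\{i\mid g_i(\bar x)=0\}$.

**Definition 1.** A function $h:D\to\mathbb{R}$ is *quasiconcave* if $h(z)\ge\min\{h(x),h(y)\}$ whenever $x,y\in D$ and $z\in[x,y]$. A locally Lipschitz $h$ is *pseudoconcave at $\bar x$* (relative to $X$) if

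$$y\in X,\quad \xi\in\partial h(\bar x),\quad\langle\xi,y-\bar x\rangle\le0\quad\Longrightarrow\quad h(y)\le h(\bar x).$$

It is *pseudoconcave on $X$* if it is pseudoconcave at every point of $X$.

By the formula for $N$, the abstract constraint qualification and the generalized Kuhn-Tucker conditions of [13] at $\bar x$ read as follows.

**(ACQ)** If $\lambda_i\ge0$ and $\sum_{i\in I(\bar x)}\lambda_ig_i$ is stationary, then $\lambda_i=0$ for all $i\in I(\bar x)$.

**(GKT)** $\bar\lambda\in\mathbb{R}^m_+$, $\ \bar\lambda_i=0$ for $i\notin I(\bar x)$, and $f+\sum_i\bar\lambda_ig_i$ is stationary.

We need one lemma for each direction of the theorem.

**Lemma 1** *Let $h:D\to\mathbb{R}$ be locally Lipschitz and quasiconcave, and let $y\ge0$. Then $h_\circ(y-\bar x)\ge0$ in each of the following cases:*

*(i) $h(y)>h(\bar x)$;*

*(ii) $h(y)\ge h(\bar x)$ and $h$ is not stationary.*

*Proof.* (i) For $z\in D$ near $\bar x$ we have $h(y)>h(z)$, hence $h(z+t(y-z))\ge h(z)$ for $0<t\le1$. The points $z+t(y-z)$ and $z+t(y-\bar x)$ are at distance $t\|z-\bar x\|$. So, for $d=y-\bar x$ and small $t$, the quotient in (1) is at least $-K\|z-\bar x\|$, where $K$ is a Lipschitz constant near $\bar x$. This bound tends to $0$.

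(ii) By (4) there is $v\in T$ with $h_\circ(v)>0$. By (1) we can fix $s\in(0,1]$ so small that $z=\bar x+s(y-\bar x)$ satisfies $z+tv\ge0$ and $h(z+tv)>h(z)$ for all small $t>0$. Quasiconcavity gives $h(z)\ge h(\bar x)$, so (i) applies to $z+tv$ and yields $h_\circ(s(y-\bar x)+tv)\ge0$. Let $t\downarrow0$ and divide by $s$. ■

**Remark.** Part (i) is a form of the easy half of Aussel's characterization [2]. Part (ii) is an inclusion between subgradients and normals of the kind studied in [4, 7]. It controls *every* subgradient, which matters because (GKT) does not let us choose one. Lemma 2 of [13] gives this inclusion only for regular functions.

**Lemma 2** *If $\bar x$ solves (P) and (ACQ) holds, then (GKT) holds for some $\bar\lambda$.*

*Proof.* Put $H=(f,g_1,\dots,g_m)$ and $c_k=(f(\bar x)+1/k,0,\dots,0)$. For $x\ge0$, let $w_k(x)$ be the componentwise positive part of $c_k-H(x)$. Since $\bar x$ is optimal, $w_k(x)$ never vanishes. Hence $u_k(x)=w_k(x)/\|w_k(x)\|$ is a nonnegative unit vector, in the Euclidean norm, that depends continuously on $x$.

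Let $x_k$ minimize the coercive function $\|w_k(x)\|+\|x-\bar x\|^2$ on $\mathbb{R}^n_+$. Comparison with $\bar x$ gives $\|x_k-\bar x\|^2\le1/k$. Pass to a subsequence along which $u_k(x_k)$ converges to a unit vector $\alpha=(\alpha_0,\dots,\alpha_m)\ge0$. If $g_i(\bar x)>0$, then $g_i(x_k)>0$ for large $k$, and so $\alpha_i=0$.

For every $z\ge0$ we have $\langle u_k(z),c_k-H(x_k)\rangle\le\|w_k(x_k)\|$ and $\langle u_k(z),c_k-H(z)\rangle=\|w_k(z)\|$. Subtracting, and using the minimality of $x_k$, we get

$$\langle u_k(z),H(z)-H(x_k)\rangle\le\|w_k(x_k)\|-\|w_k(z)\|\le\|z-\bar x\|^2-\|x_k-\bar x\|^2.$$

Given $d\in T$, take $z=z_k=x_k+t_kd$ for large $k$, with $t_k\downarrow0$ so fast that $z_k\ge0$ and $u_k(z_k)\to\alpha$. Then

$$\Big\langle u_k(z_k),\frac{H(x_k+t_kd)-H(x_k)}{t_k}\Big\rangle\le2\langle x_k-\bar x,d\rangle+t_k\|d\|^2\longrightarrow0.$$

The difference quotients are bounded, so replacing $u_k(z_k)$ by $\alpha$ changes the left side by $o(1)$. By (1) and (4), $\alpha_0f+\sum_{i\ge1}\alpha_ig_i$ is stationary. Now (ACQ) forces $\alpha_0>0$, and we take $\bar\lambda_i=\alpha_i/\alpha_0$. ■

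**Remark.** Lemma 2 is a case of Clarke's multiplier rule [5, Theorem 6.1.1], and the shift of the target value comes from his proof. The penalty function follows Mordukhovich's metric approximations [10] and is close to that of McShane [9].

We come to the main theorem.

**Theorem 1** *Let $f,g_1,\dots,g_m:D\to\mathbb{R}$ be locally Lipschitz and quasiconcave, and let (ACQ) hold at $\bar x\in X$. Then $\bar x$ solves (P) if and only if (GKT) holds for some $\bar\lambda$ and at least one of the following is true:*

*(a) $0\notin\partial f(\bar x)$;*

*(b) $f$ is pseudoconcave at $\bar x$.*

*Moreover, if (GKT) holds with $\bar\lambda\ne0$, then $\bar x$ solves (P).*

*Proof.* A solution satisfies (GKT) by Lemma 2. It satisfies (b) because $f(y)\le f(\bar x)$ for all $y\in X$.

Conversely, assume (GKT) and suppose that $f(y)>f(\bar x)$ for some $y\in X$. We show in turn that (b) fails, that $\bar\lambda=0$, and that (a) fails. Put $d=y-\bar x$ and $G=\sum_i\bar\lambda_ig_i$. For $i\in I(\bar x)$ we have $g_i(y)\ge g_i(\bar x)$, and $g_i$ is not stationary by (ACQ). Hence Lemma 1(ii), (3) and (4) give

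$$G_\circ(d)\ge0,\qquad f_\circ+G_\circ\le(f+G)_\circ\le0\ \text{ on }T. \tag{5}$$

In particular $f_\circ(d)\le0$. By (2), condition (b) fails.

Next let $x\ge0$. For small $\varepsilon>0$, the point $y'=(1-\varepsilon)y+\varepsilon x$ still has $f(y')>f(\bar x)$. By (5), the concavity of $G_\circ$, and Lemma 1(i),

$$\varepsilon\,G_\circ(x-\bar x)\le G_\circ(y'-\bar x)\le-f_\circ(y'-\bar x)\le0.$$

Thus $G$ is stationary, and $\bar\lambda=0$ by (ACQ).

Now (GKT) provides $a\in\partial f(\bar x)\cap N$, so that $a\le0$ and $\langle a,d\rangle\le0$. For small $\varepsilon>0$, Lemma 1(i) applies to $y-\varepsilon a\ge0$ and gives

$$0\le\langle a,d-\varepsilon a\rangle\le-\varepsilon\|a\|^2. \tag{6}$$

Hence $a=0$, and (a) fails. ■

**Remark.** Theorem 1 of [13] differs from this statement in two places. First, it also assumes $0\notin\partial g_i(\bar x)$ for $i\in I(\bar x)$, which already follows from (ACQ). Second, its condition (b) is pseudoconcavity *on $X$*, which implies ours. We have therefore proved its sufficiency assertion and the necessity of (GKT) in full. In particular, under its hypotheses, *if $0\notin\partial f(\bar x)$ or $f$ is pseudoconcave on $X$, then $\bar x$ is optimal exactly when (GKT) holds for some $\bar\lambda$.*

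Read literally, the printed theorem makes one further claim: if $0\in\partial f(\bar x)$ at a solution, then $f$ is pseudoconcave at every point of $X$. The example in Section 4 disproves this claim. Taking (b) at $\bar x$ restores the equivalence.

**Remark.** The perturbation in (6) is the usual device of the smooth theory (cf. [1, 11]). For $D=\mathbb{R}^n$ the sufficiency of (GKT) with (a) or (b) is shorter still, and needs only $0\notin\partial g_i(\bar x)$, $i\in I(\bar x)$, in place of (ACQ). Indeed, the proof of Lemma 1 then works for all $y,v\in\mathbb{R}^n$, with $0\notin\partial h(\bar x)$ replacing nonstationarity. So (5) holds and gives $a\in\partial f(\bar x)$ with $\langle a,d\rangle\le0$, and (6) applies at once.

## 3 Constraint qualification

Lemma 1 also gives the Slater-type results of Section 3 of [13].

**Theorem 2** *Let $g_1,\dots,g_m$ be locally Lipschitz and quasiconcave, and all positive at some $x'\ge0$. Let $\bar x\in X$ satisfy $0\notin\partial g_i(\bar x)$ for $i\in I(\bar x)$. Then some $d\in T$ has $(g_i)_\circ(d)>0$ for all $i\in I(\bar x)$, that is, the Hiriart-Urruty constraint qualification holds. Consequently (ACQ) holds.*

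*Proof.* By continuity we may assume that all coordinates of $x'$ are positive. Put $d=x'-\bar x$. For $i\in I(\bar x)$ and $\xi\in\partial g_i(\bar x)$, Lemma 1(i) applies to $x'-\varepsilon\xi$ for small $\varepsilon>0$ and gives $\langle\xi,d\rangle\ge\varepsilon\|\xi\|^2>0$. So $(g_i)_\circ(d)>0$ by (2), and (ACQ) follows from (3) and (4). ■

**Corollary 1** *Let $f,g_1,\dots,g_m$ be locally Lipschitz and quasiconcave, with all $g_i$ positive at some $x'\ge0$. Let $f$ and $g_i$, $i\in I(\bar x)$, be pseudoconcave at $\bar x\in X$. Then $\bar x$ solves (P) if and only if (GKT) holds for some $\bar\lambda$.*

*Proof.* For $i\in I(\bar x)$ we have $g_i(x')>g_i(\bar x)$, so pseudoconcavity excludes $0\in\partial g_i(\bar x)$. Apply Theorems 2 and 1. ■

## 4 Economics application

A consumer with a locally Lipschitz quasiconcave utility $U$, positive prices $p_1,\dots,p_n$ and income $M>0$ solves

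$$\text{(UM)}\qquad\text{maximize } U(x)\quad\text{subject to}\quad\langle p,x\rangle\le M,\quad x\ge0.$$

Theorem 2 with $x'=0$ gives (ACQ) at every feasible point. By the last assertion of Theorem 1, a bundle $\bar x\ge0$ with $\langle p,\bar x\rangle=M$ is optimal whenever some $a\in\partial U(\bar x)$ and $\bar\lambda>0$ satisfy

$$a_j\le\bar\lambda p_j\quad\text{for all }j,\qquad\text{with equality when }\bar x_j>0.$$

This holds even at a kink where $0\in\partial U(\bar x)$. A satiated consumer provides the counterexample announced in Section 2.

**Example.** Let $n=1$, $p=1$, $M=2$ and $U(x)=4x^3-3x^4$, so that $X=[0,2]$. Since $U'(x)=12x^2(1-x)$, the function increases on $(-\infty,1]$ and decreases on $[1,\infty)$. It is therefore quasiconcave, and $\bar x=1$ is optimal. No constraint is active there, and all hypotheses of Theorem 1 of [13] hold. However, $\partial U(1)=\{0\}$, so (a) fails. Nor is $U$ pseudoconcave on $X$, because $U'(0)=0$ while $U(1)>U(0)$.

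## 5 Conclusion

For locally Lipschitz quasiconcave programs satisfying (ACQ), Tanaka's characterization of the solutions, with pseudoconcavity taken at the candidate point, follows from two elementary lemmas on difference quotients. The argument needs no regularity of the functions, and it covers functions given only on the nonnegative orthant. It also shows that, for these programs, a Kuhn-Tucker point can fail to be optimal only if $\bar\lambda=0$ and zero is a subgradient of the objective.
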